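# The Cost of Nearest Neighbor Search with Convex Clusters of Uniform Points: A Proof by Using Midpoints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Schmitt argued that nearest neighbor search with convex clusters degenerates to a linear scan as the dimension grows, for uniform points in the unit cube and the $L_2$- or $L_1$-distance. We give a short proof which consists of a convexity inequality in one variable and a union bound. It covers every fixed $L_k$-distance with $0<k<\infty$ and every way of forming the clusters. We assume that query and data points are independent and uniform, that the number of points is subexponential in the dimension, and that each cluster has at least two points. We also obtain Schmitt's bound on the Euclidean approximation error from a single identity. That bound needs a condition on the distance between data points, which his proof uses implicitly.

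## Contents

1. Introduction
2. Statistical Analysis of Midpoints
3. Retrieval Costs of Convex Clusters
4. Other Distance Functions
5. Conclusion

# Chapter 1: Introduction

Many index structures for similarity search group the data into clusters and enclose each cluster in a convex region, such as a box or a ball. A search may skip a cluster if its region is no nearer to the query than some data point already found. In high dimensional space such indexes are observed to skip almost nothing.

[Sch01] explains this by studying the convex hull, which lies inside every other convex region. Its main result is that, for uniform points in $[0,1]^d$, the fraction of clusters to be scanned tends to 100%. For the $L_2$-distance (Section 3.2 there), the argument divides the space into three areas and bounds an approximation error by trigonometry (Theorems 3.1 and 3.2 there). It then compares this error with the spread of the distances, whose limit is taken from experiments and from [AHK01]. The $L_1$-distance (Theorem 4.2 there) gets a separate argument with six cases.

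[WSB98] treats convex clusters earlier, by means of the segment between two of their points. [SR06] is the closest other work. It proves convergence to a linear scan for a broad class of indexes, under conditions related to the distance concentration of [BGRS99] and for more general distributions than ours. Its argument for convex regions is Euclidean: the query and two data points form a nearly equilateral triangle, so the segment between the data points passes too close to the query. Our account of these two proofs is from memory.

[Pes08] obtains lower bounds for metric trees from concentration of measure and VC theory. [BD26] shows that a k-d tree search visits every cell in high dimension, for data of bounded density. That proof uses a distance threshold and a union bound, as ours does, but depends on the cells leaving most coordinates unsplit.

We prove the following form of the main result of [Sch01].

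> Fix $0<k<\infty$. Let the query and $n$ data points be independent and uniform in $[0,1]^d$, with $\log n=o(d)$. With probability tending to 1, search under the $L_k$-distance scans every convex cluster that has at least two points, however the clusters were chosen.

The idea of testing the midpoint of two data points is not ours. It occurs in the $L_1$ argument of [Sch01] and underlies the triangle argument. The simplification is to compare the midpoint with the data points *in one coordinate, after averaging over the query*. The averaged distance is strictly convex, so the midpoint is nearer in expectation, and summing over the coordinates finishes the proof.

This removes both ingredients of the triangle argument, namely the estimate of distances between data points and the Euclidean geometry. It also removes the approximation error, the areas and the case distinction of [Sch01]. One proof then serves for $L_2$, $L_1$ and fractional distances, whereas an argument from nearly equal distances alone cannot handle $L_1$ (Chapter 4).

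Chapter 2 proves the inequality in one coordinate, and Section 3.1 deduces the main result. These two short steps are the whole proof. Section 3.2 recovers the auxiliary theorems of [Sch01]. Chapter 4 considers further distance functions and Chapter 5 concludes.

# Chapter 2: Statistical Analysis of Midpoints

Fix $k>0$ and write $\|x\|_k=(\sum_{l=1}^d|x_l|^k)^{1/k}$. Let $Q,X,Y$ be independent and uniform in $[0,1]$. They stand for one coordinate of the query and of two data points. Put

$$\mu_k=E\,|Q-X|^k,\qquad \nu_k=E\left|Q-\frac{X+Y}{2}\right|^k,\qquad \gamma_k=\mu_k-\nu_k .$$

**Theorem 2.1** *For every $k>0$ we have $\gamma_k>0$.*

**Proof.** For $x\in[0,1]$ let

$$f(x)=E\,|Q-x|^k=\int_0^x u^k\,du+\int_0^{1-x}u^k\,du .$$

The derivative $f'(x)=x^k-(1-x)^k$ is strictly increasing, so $f$ is strictly convex. Since $X\ne Y$ almost surely,

$$\nu_k=E\,f\!\left(\frac{X+Y}{2}\right)<E\,\frac{f(X)+f(Y)}{2}=\mu_k .\qquad\square$$

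The main proof needs only the sign of $\gamma_k$. The values for $k=1,2$ in Table 2.1 follow because $X$ has variance $1/12$ and $(X+Y)/2$ has variance $1/24$.

| $k$ | $f(x)$ | $\mu_k$ | $\nu_k$ | $\gamma_k$ |
|---|---|---|---|---|
| 1 | $\frac14+(x-\frac12)^2$ | $1/3$ | $7/24$ | $1/24$ |
| 2 | $\frac1{12}+(x-\frac12)^2$ | $1/6$ | $1/8$ | $1/24$ |

Table 2.1: Expected values in one coordinate

The only result we quote is Hoeffding's inequality [Hoe63]:

> If $S$ is a sum of $d$ independent random variables with values in $[0,1]$ and $\epsilon>0$, then each of the events $S\ge ES+\epsilon d$ and $S\le ES-\epsilon d$ has probability at most $e^{-2\epsilon^2d}$.

[Gia09] applies the same inequality, together with the formula for $f$, to the distances from a query to the data points.

# Chapter 3: Retrieval Costs of Convex Clusters

We use the cost model of [Sch01], with the notation of Table 3.1. The data points are partitioned into clusters, and each cluster has a convex region containing its points. The partition and the regions may depend on the points in any way.

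| | |
|---|---|
| $q$ and $p_1,\dots,p_n$ | query and data points, independent and uniform in $[0,1]^d$ |
| $pdist_{nn}$, $pdist_{far}$ | least and greatest distance from $q$ to a data point |
| $cdist_{nn}(q,c)$ | least distance from $q$ to a data point of cluster $c$ |
| $cdist(q,c)$ | distance from $q$ to the region of $c$ (zero if $q$ lies in it) |
| $error(q,c)$ | approximation error $cdist_{nn}(q,c)-cdist(q,c)$ |

Table 3.1: Notation

A cluster $c$ is *scanned* if $cdist(q,c)<pdist_{nn}$. Even a search which knows $pdist_{nn}$ in advance cannot exclude such a cluster by its region. The relative cost $relcost$ is the fraction of clusters that are scanned.

## 3.1 Relative Costs

**Theorem 3.1 (Main theorem)** *Let $0<k<\infty$ and use the $L_k$-distance. With probability at least*

$$1-n^2e^{-\gamma_k^2d/2},$$

*every cluster with at least two points is scanned, simultaneously for all partitions and all convex regions. In particular, if $k$ is fixed, $\log n=o(d)$ and each cluster has at least two points, then $P(relcost=1)\to1$ as $d\to\infty$.*

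**Proof.** Let $m_{ij}=(p_i+p_j)/2$ for $i<j$, and let $\theta=(\mu_k+\nu_k)/2$. Each of the quantities $\|q-p_h\|_k^k$ and $\|q-m_{ij}\|_k^k$ is a sum of $d$ independent terms in $[0,1]$. Their means are $\mu_kd$ and $\nu_kd$, respectively. By Theorem 2.1 we may apply Hoeffding's inequality with $\epsilon=\gamma_k/2$ to each of these $n+\binom n2\le n^2$ sums. Hence, except with probability $n^2e^{-\gamma_k^2d/2}$,

$$\|q-m_{ij}\|_k^k<\theta d<\|q-p_h\|_k^k\qquad\text{for all }h\text{ and all }i<j. \tag{3.1}$$

A convex region containing $p_i$ and $p_j$ contains $m_{ij}$. By (3.1), its distance from $q$ is less than $pdist_{nn}$. $\square$

The cases $k=2$ and $k=1$ are the results of Section 3.2 and Theorem 4.2 of [Sch01]. In both cases the exceptional probability is at most $n^2e^{-d/1152}$, so the expected relative cost tends to 1 as well. For fixed $n$, the weak law of large numbers can replace Hoeffding's inequality.

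The arguments of [Sch01] also use two points in a cluster, and this proviso is necessary. The convex hull of a single data point is never nearer than $pdist_{nn}$. If $s$ of the $cn$ clusters have only one point, then on the event (3.1) convex hulls give exactly $relcost=1-s/cn$. The scanned clusters still contain $n-s$ of the data points.

## 3.2 The Approximation Error

Theorem 3.1 makes no use of the approximation error. We now show that the statements of [Sch01] about it also have short proofs. In this section the distance is Euclidean and the regions are convex hulls.

**Theorem 3.2** *Let $q$ be any point, let $p$ be a data point of cluster $c$ nearest to $q$, and let $p'$ be another data point of $c$. Suppose that $0<r\le R$ and*

$$\|q-p\|\ge r,\qquad \|p-p'\|\ge r,\qquad \|q-p'\|\le R .$$

*Then*

$$error(q,c)\ge r\left(1-\sqrt{1-t^2}\right),\qquad\text{where}\quad t=1-\frac{\min(R,\sqrt2\,r)^2}{2r^2}. \tag{3.2}$$

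**Proof.** We have $0\le t\le\frac12$. The error is nonnegative, so we may assume $t>0$, which gives $R^2=2(1-t)r^2$. Let $a=\|q-p\|$ and $z=(1-t)p+tp'$. Expanding the square (Stewart's identity) gives

$$\begin{aligned}\|q-z\|^2&=(1-t)a^2+t\|q-p'\|^2-t(1-t)\|p-p'\|^2\\&\le(1-t)a^2+t(1-t)r^2\;\le\;(1-t^2)a^2 .\end{aligned}$$

Since $z$ lies in the hull, the error is at least $a(1-\sqrt{1-t^2})$, and $a\ge r$. $\square$

Theorem 3.2 of [Sch01] is formula (3.2) with $r,R$ written as $pdist_{nn},pdist_{far}$. Its proof treats these as the least and greatest of *all* distances, including those between data points. With that meaning our hypotheses hold almost surely for every cluster with at least two points, wherever the query lies.

If only distances from the query are meant, as in Table 3.1, the condition $\|p-p'\|\ge r$ cannot simply be omitted. Take $q=(0.5,0.25)$ and a data set consisting of $(0.4,0.75)$ and $(0.6,0.75)$. Then $pdist_{nn}=pdist_{far}=\sqrt{0.26}$. The error is below $0.01$, while the bound exceeds $0.06$, and this persists under small perturbations. Part (b) below shows that this second reading does hold with high probability for clusters of at least three points.

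Following [Sch01], say that $q$ is in the *corner area* of a cluster if some point $v$ of the hull satisfies $\langle q-v,x-v\rangle<0$ for all other points $x$ of the hull.

**Theorem 3.3** *Let $\log n=o(d)$ and fix $\delta>0$. With probability tending to 1, the following hold for all clusters $c$.*

*(a) If $c$ has at least two points, then $q$ is not in its corner area, and $error(q,c)\ge(1-\frac{\sqrt3}{2}-\delta)\,pdist_{nn}$.*

*(b) If $c$ has at least three points, then $error(q,c)\ge(1-\frac{\sqrt3}{2})\,pdist_{nn}$. In particular, (3.2) holds with $r=pdist_{nn}$ and $R=pdist_{far}$ as defined in Table 3.1.*

**Proof.** Let $z$ be the centroid of $j\in\{1,2,3\}$ distinct data points. Adding variances gives $E\|q-z\|^2=d(1+1/j)/12$. Fix $0<\epsilon<1/6$. There are at most $n^3$ such centroids. Except with probability $2n^3e^{-2\epsilon^2d}\to0$, all their squared distances from $q$ are within $\epsilon d$ of their means. A cluster with at least $j$ points then satisfies

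$$\frac{cdist(q,c)^2}{pdist_{nn}^2}\le\frac{(1+1/j)/12+\epsilon}{1/6-\epsilon}.$$

As $\epsilon\to0$, the right side tends to $3/4$ for $j=2$ and to $2/3$ for $j=3$. Since $error(q,c)\ge pdist_{nn}-cdist(q,c)$, a sufficiently small $\epsilon$ gives both error bounds and makes the error positive. The last claim of (b) follows from $t\le\frac12$.

It remains to check that the error vanishes in the corner area. The point $v$ is a data point of $c$. Otherwise we could write $v=\sum\lambda_ip_i$ as a convex combination of points $p_i\ne v$ of $c$, and obtain $0=\sum\lambda_i\langle q-v,p_i-v\rangle<0$. Moreover, every point $x$ of the hull satisfies

$$\|q-x\|^2=\|q-v\|^2+\|x-v\|^2-2\langle q-v,x-v\rangle\ge\|q-v\|^2 .$$

So $v$ is a nearest point of the hull, and the error is zero. $\square$

Part (a) contains Theorem 3.1 of [Sch01] and the limiting factor $1-\sqrt3/2$ found there.

# Chapter 4: Other Distance Functions

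[AHK01] recommends $L_k$-distances with small $k$, and [MAG20] gives evidence that they do not remove the curse of dimensionality. [Sch01] leaves the cost of further distance functions for future work. In our model Theorem 3.1 settles every fixed $0<k<\infty$, and its proof gives more.

**Theorem 4.1** *Let $g:[0,1]\to[0,1]$ be continuous and strictly increasing, and let $\varphi$ be strictly increasing. Theorem 3.1 holds for the distance function*

$$dist(x,y)=\varphi\Big(\sum_{l=1}^d g(|x_l-y_l|)\Big)$$

*on $[0,1]^d$, with $\gamma_k$ replaced by a positive constant depending only on $g$.*

**Proof.** The function $f(x)=E\,g(|Q-x|)$ has the strictly increasing derivative $g(x)-g(1-x)$, so the proof of Theorem 2.1 applies. The summands lie in $[0,1]$, so (3.1) follows for the sums as before. Applying $\varphi$ preserves their order. $\square$

Finally, we show why nearly equal distances do not suffice for $L_1$. Let $d>n$ and let $e_1,\dots,e_d$ be the unit vectors. Take $q=e_1$ and $p_i=a_ie_{i+1}$ with $1-\delta<a_i\le1$, where $0<\delta<1$. All $L_1$-distances among these points lie between $2-2\delta$ and $2$. Yet a convex combination $\sum\lambda_ip_i$ has distance $1+\sum\lambda_ia_i$ from $q$, which is least at a data point. Every convex hull therefore has approximation error zero. An $L_1$ proof must use more than the concentration of pairwise distances, and Theorem 2.1 supplies what is missing.

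# Chapter 5: Conclusion

For independent uniform points, a midpoint is nearer to the query than a data point on average in each coordinate. In high dimension, with subexponentially many points, all midpoints are then nearer than all data points with high probability. This forces the scan of every convex cluster with at least two points, under every fixed $L_k$-distance with $0<k<\infty$.

We have not optimized the constants. For $L_1$ and $L_2$ our bound is informative only when $d>2304\ln n$, whereas the Euclidean experiments of [Sch01] show nearly full cost beyond about 25 dimensions. The theorems also do not address dependent coordinates or regions which contain no midpoint of their data points.
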